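# CHANGE-POINT ESTIMATION IN INVERSE PROBLEMS WITH OUTLIERS: WHEN DOES THE DEGREE OF ILL-POSEDNESS DETERMINE THE RATE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We locate the jump of an otherwise Lipschitz density from $n$ observations with additive errors of known law, each observation being replaced by an outlier with known probability $\tau$. The characteristic function of the errors is of exact order $|\omega|^{-\alpha}$, $\alpha\ge1$, and its derivative is at most of this order. Without outliers the minimax rate is $n^{-2/(2\alpha+3)}$. Outliers add at most $\tau^{2/(\alpha+2)}$. This is sharp for gamma and Laplace errors, for all symmetric errors with $\alpha>2$ and, up to a logarithm, for those with $\alpha=2$. In general, however, $\alpha$ does not determine the exponent of $\tau$. For each $\alpha>1$, errors with one and the same Fourier modulus realize every exponent in $[\frac2{\alpha+2},\frac4{2\alpha+3})$. For $1<\alpha<2$, symmetric errors realize every exponent in $[\frac2{\alpha+2},\frac3{2\alpha+2})$. Neither right endpoint can be exceeded. In the symmetric examples the minimax risk has four regimes, and it can exceed by a power of $n$ the sum of the risk without outliers and the risk at infinite sample size. Analogous results hold for errors-in-variables regression with bounded responses.

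## 1. INTRODUCTION

The difficulty of a deconvolution problem is commonly summarized by one number, the degree of ill-posedness $\alpha$, which describes the decay of the characteristic function of the errors. Neumann (1997) showed that, for $\alpha\ge1$, the jump of an otherwise Lipschitz function can be located at the optimal rate $n^{-2/(2\alpha+3)}$, both in deconvolution and in errors-in-variables regression. Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger, Juditsky, Tsybakov and Zeevi (2008) treated smoother functions and adaptation in the white noise model. In these rates the error law enters only through $\alpha$.

The estimators behind such results average functions with high peaks, so a few wrong records can move them considerably. We ask what a proportion $\tau$ of outliers costs, and whether this cost is again determined by $\alpha$.

We use the contamination model of Huber (1964). There the unavoidable bias is governed by a modulus of continuity in total variation; see Donoho and Liu (1988). Chen, Gao and Ren (2018) bound the minimax risk from below by the maximum of this modulus and the risk without outliers, and their bound is attained in many problems. One of them is pointwise density estimation from direct observations (Liu and Gao, 1999), which is the closest predecessor of our general upper bound. Contaminated change-point problems with direct observations are studied, for instance, by Tang, Chen, Li and Yu (2026). We know of no corresponding minimax results for a jump observed through a convolution.

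For gamma and Laplace errors we find the minimax rate $n^{-2/(2\alpha+3)}+\tau^{2/(\alpha+2)}$. The status of the second term is quite different from that of the first.

First, it depends on the phase of the characteristic function. Laplace errors give $\tau^{1/2}$. Other errors, whose characteristic function has exactly the same modulus, give $\tau^q$ for any prescribed $q\in(1/2,4/7)$.

Second, for symmetric errors, which have no phase, there is a threshold. Under a mild condition on the derivative of the characteristic function, the exponent is always $2/(\alpha+2)$ if $\alpha\ge2$, up to a logarithmic factor at $\alpha=2$. For $1<\alpha<2$ a whole interval of exponents occurs.

Third, for symmetric errors every such gain in robustness conflicts with efficiency, so that the bound of Chen, Gao and Ren is not attained. In explicit examples we determine the order of the risk for all $n$ and $\tau$. As $\tau$ grows, it is first constant, then increases, is constant again, and finally increases with a different exponent.

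Our estimator starts from Neumann's scanning method and refines it by a zero crossing, as in Goldenshluger, Tsybakov and Zeevi (2006). The examples use oscillating multipliers of the kind studied by Hirschman (1959) and Wainger (1965). Lowering a peak by a nonlinear phase is also familiar from pulse compression in radar. The lower bound for symmetric errors combines a weighted inequality of Gårding type with the duality between linear estimates and moduli of continuity; for the latter see Donoho (1994).

## 2. CHANGE-POINT ESTIMATION IN THE CONTAMINATED DECONVOLUTION PROBLEM

Let $\mathcal F$ consist of the functions $f$ with $|f|\le C_1$ which have a jump $\Delta=f(\vartheta+)-f(\vartheta-)$, $|\Delta|\ge C_2$, at some $\vartheta\in[a,b]$, and which are Lipschitz with constant $C_3$ on either side of $\vartheta$. We assume $a<b$, $0<C_2<C_1$ and $C_2^2<2C_3$. Then a triangular density satisfies all these constraints strictly.

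We observe i.i.d. variables $Y_1,\dots,Y_n$ with distribution
$$(1-\tau)\,f*f_\varepsilon+\tau Q. \tag{2.1}$$
Here $f\in\mathcal F$ is an unknown density and $Q$ is an arbitrary distribution. The error density $f_\varepsilon$ and the level $\tau\in[0,1/2]$ are known. Put
$$R(n,\tau)=\inf_{\hat\vartheta}\sup_{f,Q}\big(E(\hat\vartheta-\vartheta)^2\big)^{1/2},\qquad R(\infty,\tau)=\lim_{n\to\infty}R(n,\tau).$$
We say that $f_\varepsilon$ has *exponent* $q$ if $R(\infty,\tau)\asymp\tau^q$. The constants in $\lesssim$ and $\asymp$ may depend on $\mathcal F$, $f_\varepsilon$ and fixed tuning constants, but not on $n\ge2$ or $\tau$.

With $\hat g(\omega)=\int g(x)e^{i\omega x}dx$, our assumptions are as follows.

**(A1)** $|\hat f_\varepsilon(\omega)|\asymp(1+|\omega|)^{-\alpha}$ on $\mathbb R$, for some $\alpha\ge1$.

**(A2)** $\hat f_\varepsilon$ is locally absolutely continuous and $|\hat f_\varepsilon'(\omega)|\lesssim(1+|\omega|)^{-\alpha-1+\nu}$, for some $\nu\in[0,1]$.

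Condition (A2) is needed only for lower bounds, where conditions of this type go back to Fan (1991). It is weakest for $\nu=1$. Gamma densities with shape $\alpha$ and the Laplace density ($\alpha=2$) satisfy it with $\nu=0$.

Fix a smooth probability density $\chi$ with support in $(1,2)$. Choose a bandwidth $h\le1$ and a smooth real weight $W$ such that, for a fixed $B$,
$$|W|\le B,\qquad h\int\chi(h\omega)W(\omega)\,d\omega=1 .$$
Define
$$\Phi(x)=h\int\chi(h\omega)W(\omega)\frac{\sin\omega x}{\omega}\,d\omega,\qquad
\gamma(y)=\operatorname{Re}\,h\int\chi(h\omega)W(\omega)\frac{e^{i\omega y}}{\hat f_\varepsilon(\omega)}\,d\omega. \tag{2.2}$$
Then $\Phi(0)=0$, $\Phi'(0)=1$ and $E\gamma(x+\varepsilon)=\Phi'(x)$. Without outliers, the statistic $T(t)=n^{-1}\sum_i\gamma(Y_i-t)$ has expectation
$$\int\Phi'(x-t)f(x)\,dx=-\Delta\,\Phi(\vartheta-t)-\int\Phi(x-t)f'(x)\,dx, \tag{2.3}$$
where $f'$ is the derivative off $\vartheta$. The first term on the right crosses zero at $t=\vartheta$.

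To select the right zero we need a pilot estimator. Let $h_0=(\tau+\sqrt{\log n/n})^{1/(\alpha+2)}$ and
$$\gamma_0(y)=\operatorname{Re}\,h_0\int\chi(h_0\omega)\frac{i\omega e^{i\omega y}}{\hat f_\varepsilon(\omega)}\,d\omega .$$
Let $\tilde\vartheta$ maximize $|\sum_i\gamma_0(Y_i-t)|$ over $t\in[a,b]$. Our estimator is
$$\hat\vartheta\in\arg\min\{|T(t)|:\ t\in[a,b],\ |t-\tilde\vartheta|\le h/(8B)\}. \tag{2.4}$$

**Theorem 2.1.** *Assume (A1). Put $\sigma=\max(\tau,n^{-1/2})$, fix $0<\lambda<3/(2\alpha+4)$, and let $\sigma^\lambda\le h\le1$. Then*
$$\sup_{f,Q}\big(E(\hat\vartheta-\vartheta)^2\big)^{1/2}\lesssim\|\Phi\|_1+\tau\|\gamma\|_\infty+n^{-1/2}h^{1/2-\alpha}. \tag{2.5}$$
*In particular,*
$$R(n,\tau)\lesssim r_0(n,\tau):=n^{-2/(2\alpha+3)}+\tau^{2/(\alpha+2)}. \tag{2.6}$$

The last term of (2.5) comes from $\|\gamma\|_2$, whose order is fixed by (A1). Outliers act through $\|\gamma\|_\infty$, whose order is not. To exploit this, let $\alpha>1$, $0<\nu<1$, $\kappa>0$, and put
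$$S(\omega)=\omega(4+\omega^2)^{(\nu-1)/2},\qquad \hat e_0(\omega)=(1+\omega^2)^{-\alpha/2},$$
$$\hat e_1=\hat e_0\,e^{i\kappa S},\qquad \hat e_2=\hat e_0\,\frac{1+\kappa}{1+\kappa\cos S}. \tag{2.7}$$
Here $e_0$ is the symmetric gamma density, which is the Laplace density for $\alpha=2$.

**Lemma 2.1.** *For small $\kappa>0$, the functions $e_1$ and $e_2$ are probability densities satisfying (A1) and (A2) with the given $\alpha$ and $\nu$. Moreover $|\hat e_1|=\hat e_0$, and $e_2$ is symmetric.*

We fix such a $\kappa$ and define
$$r_1(n,\tau)=n^{-\frac2{2\alpha+3}}+\tau^{\frac4{2\alpha+4-\nu}},\qquad
r_2(n,\tau)=n^{-\frac{4-\nu}{4\alpha+6-2\nu}}+\tau^{\frac{4-\nu}{2\alpha+4-2\nu}}.$$

**Theorem 2.2.** *Let $\alpha>1$ and $0<\nu<1$. If $f_\varepsilon=e_1$, then $R\lesssim r_1$. If $f_\varepsilon=e_2$, then $R\lesssim\min(r_0,r_2)$.*

*Remark 1.* The following heuristic explains the role of $\alpha=2$. Spreading $\gamma$ over $K$ intervals of length $h$ lowers its peak from $h^{-\alpha}$ to $h^{-\alpha}K^{-1/2}$. For $e_1$ the phase does this free of charge. For symmetric errors convolution is a positive operator, so $\Phi'$ is correlated with $\gamma$ and must be spread as well. This raises the bias from $h^2$ to $h^2K^{1/2}$. The product of the first two terms of (2.5) is then $\tau h^{2-\alpha}$, whatever $K$ is. Spreading combined with a smaller bandwidth can therefore pay only if $\alpha<2$. The rigorous counterpart is Lemma 4.2(ii).

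## 3. CHANGE-POINT ESTIMATION IN CONTAMINATED ERRORS-IN-VARIABLES REGRESSION

Let $(X,Z)$ be independent of $\varepsilon$, and suppose that $m(x)=E(Z\mid X=x)$ belongs to $\mathcal F$. We observe $n$ i.i.d. pairs $(Y_i,Z_i)$. With probability $1-\tau$ a pair is distributed as $(X+\varepsilon,Z)$, and otherwise it comes from an arbitrary distribution on $\mathbb R^2$. We assume:

**(A3)** $|Z|\le C_4$, where $C_4>C_1$. The density $f_X$ is Lipschitz with constant $C_5$, and $f_X\ge C_6>0$ on $[a,b]$.

Let $R^{\rm reg}(n,\tau)$ be the minimax root mean squared error for the jump point of $m$ in this model. We clip the observed responses to $[-C_4,C_4]$ and use the procedure of Section 2 with the summands $\gamma(Y_i-t)Z_i$ and $\gamma_0(Y_i-t)Z_i$.

**Theorem 3.1.** *Under (A3), Theorems 2.1 and 2.2 hold for this estimator and for $R^{\rm reg}$.*

## 4. LOWER BOUNDS FOR CHANGE-POINT ESTIMATION

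### 4.1. Lower bounds in the deconvolution problem

Moving the jump by $\delta$ changes the density of the clean observations by roughly $\delta$ times a translate of $f_\varepsilon$. This change can be hidden in three places: in the Lipschitz part of $f$, among the outliers, and in the sampling noise. It is essential to use all three at once. Put
$$\|g\|_{\diamond}=\sup_x(1+x^2)\big(|g(x)|+|g'(x)|\big),\qquad \|v\|_*^2=\int(1+x^2)v(x)^2dx,$$
$$N(u)=\inf\big\{\|g\|_\diamond+\tau^{-1}\|\mu\|_1+\sqrt n\,\|v\|_*:\ u=g*f_\varepsilon+\mu+v\big\}.$$
The infimum is over real functions, with $g\in C^1$, and with $\mu=0$ if $\tau=0$.

**Lemma 4.1.** *Assume (A1) and (A2). Then $R(n,\tau)\gtrsim1/N(f_\varepsilon)$.*

We estimate $N(f_\varepsilon)$ one frequency band at a time. Let $\hat\psi_0$ be real, smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Throughout we write $k=2^j$. For $j\ge1$ put $\hat\psi_j(\omega)=\hat\psi_0(\omega/k)-\hat\psi_0(2\omega/k)$, and for $j\ge 0$ put $u_j=\psi_j*f_\varepsilon$.

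Then $f_\varepsilon=\sum_ju_j$ in $L_1$. The three spaces in the definition of $N$ are complete and embed in $L_1$, so
$$N(f_\varepsilon)\le\sum_{j\ge0}N(u_j). \tag{4.1}$$

**Lemma 4.2.** *Assume (A1) and (A2). Uniformly in $j\ge0$:*

*(i) $N(u_j)\lesssim\min\{k^2,\ \sqrt n\,k^{1/2-\alpha},\ \tau^{-1}k^{\nu/2-\alpha}\}$;*

*(ii) if $f_\varepsilon$ is symmetric, then $N(u_j)\lesssim\tau^{-1/2}k^{1-\alpha/2}$;*

*(iii) if $f_\varepsilon=e_2$, then $N(u_j)\lesssim k^{2-\nu/2}+\tau^{-1}k^{-\alpha}$.*

Part (i) leads to the following bound.

**Theorem 4.1.** *Under (A1) and (A2),*
$$R(n,\tau)\gtrsim n^{-2/(2\alpha+3)}+\tau^{4/(2\alpha+4-\nu)}.$$
*Hence $R\asymp r_0$ if $\nu=0$, in particular for gamma and Laplace errors, and $R\asymp r_1$ if $f_\varepsilon=e_1$.*

Thus every exponent lies in $[\frac2{\alpha+2},\frac4{2\alpha+3}]$. For $\alpha>1$, the densities $e_0$ and $e_1$ realize all of them, except possibly the right endpoint, with the same Fourier modulus.

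**Theorem 4.2.** *Assume (A1) and (A2), and let $f_\varepsilon$ be symmetric.*

*(i) If $\alpha>2$, then $R\asymp r_0$.*

*(ii) If $\alpha=2$, then $n^{-2/7}+\tau^{1/2}/\log(1/\tau)\lesssim R(n,\tau)\lesssim n^{-2/7}+\tau^{1/2}$.*

*(iii) If $\alpha<2$, then $R(n,\tau)\gtrsim n^{-2/(2\alpha+3)}+\tau^{(4-\nu)/(2\alpha+4-2\nu)}$.*

**Theorem 4.3.** *Let $1<\alpha<2$, $0<\nu<1$ and $f_\varepsilon=e_2$. Then $R\asymp\min(r_0,r_2)$.*

In particular, $e_2$ has the exponent $q=\frac{4-\nu}{2\alpha+4-2\nu}$ of Theorem 4.2(iii). As $\nu$ varies, $q$ runs through $(\frac2{\alpha+2},\frac3{2\alpha+2})$. Write $\tau_n=n^{-(\alpha+2)/(2\alpha+3)}$ and $p_n=n^{-(4-\nu)/(4\alpha+6-2\nu)}$. Then Theorem 4.3 reads
$$R(n,\tau)\asymp\begin{cases}
n^{-2/(2\alpha+3)},&\tau\le\tau_n,\\
\tau^{2/(\alpha+2)},&\tau_n\le\tau\le p_n^{(\alpha+2)/2},\\
p_n,&p_n^{(\alpha+2)/2}\le\tau\le p_n^{1/q},\\
\tau^q,&p_n^{1/q}\le\tau .
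\end{cases}$$
At $\tau=p_n^{(\alpha+2)/2}$ the risk exceeds $R(n,0)+R(\infty,\tau)$ by a power of $n$. The total variation modulus is $O(R(\infty,\tau))$, since it refers to pairs of densities that can produce the same law (2.1). So the bound of Chen, Gao and Ren (2018) is not of the right order here.

Such a failure is not peculiar to $e_2$.

**Corollary 4.1.** *Assume (A1) and (A2), and let $f_\varepsilon$ be symmetric.*

*(i) Along any sequence $(n,\tau)$, we have $R(n,\tau)=O(R(n,0))$ if and only if $\tau=O(\tau_n)$.*

*(ii) The relation $R(n,\tau)\asymp R(n,0)+R(\infty,\tau)$ holds if and only if $R(\infty,\tau)\asymp\tau^{2/(\alpha+2)}$.*

Thus symmetric errors always tolerate of the order of $n^{(\alpha+1)/(2\alpha+3)}$ outliers without a loss in rate, and no more. For $e_1$ this number is $n^{(\alpha+1+\nu/2)/(2\alpha+3)}$, whose exponent approaches $1/2$ as $\nu\to1$.

*Remark 2.* We have not determined whether the logarithm in Theorem 4.2(ii) is needed, or whether the right endpoints of the two intervals of exponents are attained. The examples (2.7) are established only for $\alpha>1$.

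### 4.2. Lower bounds for errors-in-variables regression

As in Fan and Truong (1993) and Neumann (1997), we use a conditional law of $Z$ which is affine in $m$. This reduces the problem to the preceding one.

**Theorem 4.4.** *Suppose that the design densities allowed by (A3) include a Cauchy density with centre in $(a,b)$. Then Theorems 4.1–4.3 and Corollary 4.1 hold for $R^{\rm reg}$.*

## 5. PROOFS

We use the Carlson–Beurling inequality
$$\|u\|_1\lesssim\big(\|\hat u\|_2\|\hat u'\|_2\big)^{1/2}, \tag{5.1}$$
which follows from the Cauchy–Schwarz inequality with weight $t^2+x^2$ by optimizing over $t$. Summing two geometric series gives, for fixed $p,s>0$ and all $U,V>0$,
$$\sum_j\min(Uk^p,Vk^{-s})\lesssim U^{s/(p+s)}V^{p/(p+s)}. \tag{5.2}$$

**Lemma 5.1.** *Let $0<\nu<1$, and let $c\ne0$ be fixed. For large $K$ and any $G\in C^1$ supported in $[K/2,2K]$,*
$$\sup_y\Big|\int G(\omega)e^{i(cS(\omega)+\omega y)}d\omega\Big|\lesssim K^{1-\nu/2}\|G'\|_1 .$$

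*Proof.* Van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2) bounds the integral by $Cd^{-1/2}\|G'\|_1$ if the second derivative of the phase has modulus at least $d$ on the interval. Here $S''(\omega)\sim\nu(\nu-1)\omega^{\nu-2}$ as $\omega\to\infty$. □

*Proof of Theorem 2.1.* Since $\|\gamma\|_\infty\ge E\gamma(\varepsilon)=1$, the right side of (2.5) is at least $\sigma$. The loss is bounded. We may therefore assume that $\sigma$ is small, and ignore events of probability $O(1/n)$.

Construct the sample from clean variables $Y_i^\circ\sim f*f_\varepsilon$ by replacing $O_n\sim\mathrm{Bin}(n,\tau)$ of them. Let $\xi(t)$ be the centred version of $n^{-1}\sum_i\gamma(Y_i^\circ-t)$. By (2.3),
$$|T(t)+\Delta\Phi(\vartheta-t)|\le C_3\|\Phi\|_1+2\|\gamma\|_\infty O_n/n+|\xi(t)|. \tag{5.3}$$

(i) *The pilot.* Put $P(x)=\int\chi(\omega)\cos(\omega x)\,d\omega$ and $\Phi_0=P(\cdot/h_0)$. Then $E\gamma_0(x+\varepsilon)=\Phi_0'(x)$, so (5.3) also holds for the pair $(\Phi_0,\gamma_0)$. We have
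$$\|\Phi_0\|_1\lesssim h_0,\qquad\|\gamma_0\|_\infty\lesssim h_0^{-\alpha-1},\qquad\|\gamma_0'\|_\infty\lesssim h_0^{-\alpha-2}.$$
Apply Hoeffding's inequality to $O_n$, and to the centred process at $n$ equidistant points of $[a,b]$. Between these points use the bound on $\gamma_0'$. With probability $1-O(1/n)$, the right side of (5.3) for this pair is then at most
$$C\big(h_0+h_0^{-\alpha-1}(\tau+\sqrt{\log n/n})\big)=2Ch_0,$$
uniformly on $[a,b]$.

Comparing $\tilde\vartheta$ with $\vartheta$ gives $1-|P((\vartheta-\tilde\vartheta)/h_0)|\lesssim h_0$. Now $P(0)=1$, $P''(0)<0$, $|P|<1$ off the origin, and $P$ vanishes at infinity. Hence $1-|P(x)|\gtrsim\min(x^2,1)$, and $|\tilde\vartheta-\vartheta|\lesssim h_0^{3/2}$. Since $\lambda<3/(2\alpha+4)$, we have $h_0^{3/2}=o(\sigma^\lambda)$ as $\sigma\to0$. So we may work on the event $|\tilde\vartheta-\vartheta|\le h/(8B)$.

(ii) *The refinement.* On this event $\vartheta$ competes in (2.4), and $\hat\vartheta$ lies in $J=\{t:|t-\vartheta|\le h/(4B)\}$. Since $|\Phi''|\le2B/h$, we have $|\Phi(\vartheta-t)|\ge|\vartheta-t|/2$ on $J$. From $|T(\hat\vartheta)|\le|T(\vartheta)|$ and (5.3) we get
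$$|\hat\vartheta-\vartheta|\lesssim\|\Phi\|_1+\|\gamma\|_\infty O_n/n+|\xi(\vartheta)|+\int_J|\xi'(t)|\,dt .$$
The density of $Y_i^\circ$ is at most $C_1$. By Minkowski's inequality and Plancherel's identity, the last two terms have root mean square
$$\lesssim n^{-1/2}(\|\gamma\|_2+h\|\gamma'\|_2)\lesssim n^{-1/2}h^{1/2-\alpha}.$$
Finally $E(O_n/n)^2\le(\tau+1/n)^2$, and $\|\gamma\|_\infty/n\lesssim h^{-\alpha}/n\le n^{-1/2}h^{1/2-\alpha}$ because $nh\ge1$. This proves (2.5).

For (2.6) take $W=1$, so that $\|\Phi\|_1\asymp h^2$ and $\|\gamma\|_\infty\lesssim h^{-\alpha}$. Choose $h=\max(n^{-1/(2\alpha+3)},\tau^{1/(\alpha+2)})$ and $\lambda=2/(2\alpha+3)$. □

*Proof of Lemma 2.1.* The bounds in (A1) and (A2) follow from $|S'(\omega)|\lesssim(1+|\omega|)^{\nu-1}$. Let $M_\kappa$ be either of the two factors multiplying $\hat e_0$ in (2.7), and let $e$ be the corresponding inverse transform. We have $M_\kappa(0)=1$ and $M_\kappa(-\omega)=\overline{M_\kappa(\omega)}$ on $\mathbb R$. Thus $e$ is real, and it suffices to prove $|e-e_0|\le e_0/2$.

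The function $S$ is analytic for $|\operatorname{Im}\omega|<2$ and real on $\mathbb R$. On the strip $|\operatorname{Im}\omega|\le3/2$ its derivative, and hence its imaginary part, is bounded. So on this strip $M_\kappa$ is analytic and uniformly bounded for small $\kappa$, and it tends to one pointwise as $\kappa\to0$.

Let $d$ be the density with $\hat d=(1+\omega^2/4)^{-\alpha/2}$, and put $\hat v_\kappa=\hat d\,(M_\kappa-1)$. Shift the inversion integral to the lines $\operatorname{Im}\omega=\pm3/2$. Since $\alpha>1$, dominated convergence gives
$$|v_\kappa(x)|\le\eta_\kappa w(x),\qquad w(x)=e^{-3|x|/2},\qquad\eta_\kappa\to0 .$$

We have $e_0=\Pi*d$, where $\Pi$ is the compound Poisson law with Lévy density $\frac\alpha2(e^{-|x|}-e^{-2|x|})/|x|$. Also $w\lesssim d*w$, because $w(x-y)\ge w(x)w(y)$. Therefore
$$|e-e_0|=|\Pi*v_\kappa|\lesssim\eta_\kappa\,\Pi*d*w=\eta_\kappa\,e_0*w\lesssim\eta_\kappa e_0,$$
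with constants independent of $\kappa$. The last step uses the standard estimate $e_0(x)\asymp(1+|x|)^{\alpha/2-1}e^{-|x|}$. □

*Proof of Theorem 2.2.* We apply Theorem 2.1 with $\lambda=2/(2\alpha+3-\nu)$, which is admissible since $3\nu<2\alpha+1$. Both bandwidths below are at least $\sigma^\lambda$. We may assume that they are small, since otherwise the assertions are trivial.

For $e_1$ take $W=1$. Lemma 5.1 with $K=1/h$ and $G(\omega)=h\chi(h\omega)(1+\omega^2)^{\alpha/2}$ gives $\|\gamma\|_\infty\lesssim h^{\nu/2-\alpha}$. With
$$h=\max(n^{-1/(2\alpha+3)},\tau^{1/(\alpha+2-\nu/2)}),$$
the bound (2.5) is $O(h^2)=O(r_1)$.

For $e_2$ take
$$W=-\frac1{c_h}\,\frac{\cos S}{1+\kappa\cos S},\qquad
c_h=h\int\chi(h\omega)\Big(-\cos S+\frac{\kappa\cos^2S}{1+\kappa\cos S}\Big)d\omega .$$
By Lemma 5.1, the averages of $\cos S$ and $\cos2S$ with respect to $h\chi(h\omega)d\omega$ tend to zero. Hence $c_h\ge\kappa/(2+2\kappa)-o(1)$, and $W$ is an admissible weight.

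The ratio $W/\hat e_2$ is a bounded multiple of $(1+\omega^2)^{\alpha/2}\cos S$. So Lemma 5.1 again gives $\|\gamma\|_\infty\lesssim h^{\nu/2-\alpha}$. Further, $\|\hat\Phi\|_2\lesssim h^{3/2}$ and $\|\hat\Phi'\|_2\lesssim h^{5/2-\nu}$, so (5.1) yields $\|\Phi\|_1\lesssim h^{2-\nu/2}$. With
$$h=\max(n^{-1/(2\alpha+3-\nu)},\tau^{1/(\alpha+2-\nu)}),$$
the bound (2.5) is $O(h^{2-\nu/2})=O(r_2)$. Combine this with (2.6). □

*Proof of Theorem 3.1.* For a clean pair, $E[\gamma(Y-t)Z]=\int\Phi'(x-t)m(x)f_X(x)\,dx$. Uniformly over the model, $f_X$ is bounded, and $mf_X$ is bounded and Lipschitz off $\vartheta$, with a jump of modulus at least $C_2C_6$. All responses are bounded after clipping. The preceding proofs therefore apply with $mf_X$ in place of $f$. □

*Proof of Lemma 4.1.* Write $N=N(f_\varepsilon)$. Since $\int f_\varepsilon=1$, we have $N\gtrsim1$. Choose a decomposition $f_\varepsilon=g*f_\varepsilon+\mu+v$ of cost at most $2N$. Replace its components by
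$$g+\Big(\int\mu+\int v\Big)\psi_0,\qquad\mu-\Big(\int\mu\Big)u_0,\qquad v-\Big(\int v\Big)u_0 .$$
As $\|u_0\|_*<\infty$ by (A2), the cost remains $O(N)$. Now $\int\mu=\int v=0$ and $\int g=1$.

Mix a triangular density with a small multiple of the Cauchy density. This gives a density $f_1\gtrsim(1+x^2)^{-1}$ which satisfies the constraints of $\mathcal F$ strictly and has a jump $\Delta>0$ at some $\vartheta_1\in(a,b)$. For a small constant $c$ put
$$\delta=c/N,\qquad I=\Delta\,1_{(\vartheta_1,\vartheta_1+\delta)},\qquad f_2=f_1-I+I*g .$$
Subtracting $I$ moves the jump to $\vartheta_1+\delta$. Moreover $\int f_2=1$ and $\|I*g\|_\diamond\lesssim c$. Hence $f_2$ is a density in $\mathcal F$ if $c$ is small. We have
$$(f_1-f_2)*f_\varepsilon=I*\mu+I*v,\qquad\|I*\mu\|_1\lesssim c\tau,\qquad\|I*v\|_*\lesssim cn^{-1/2}. \tag{5.4}$$

The positive and negative parts of $\bar\mu=(1-\tau)I*\mu$ have a common mass $\tau'\le\tau$. For any fixed density $q_0$, the densities
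$$P_1=(1-\tau)f_1*f_\varepsilon+\bar\mu^-+(\tau-\tau')q_0,\qquad
P_2=(1-\tau)f_2*f_\varepsilon+\bar\mu^++(\tau-\tau')q_0$$
are of the form (2.1). They satisfy $P_1-P_2=(1-\tau)I*v$ and $P_1\gtrsim(1+x^2)^{-1}$. Thus $\int(P_1-P_2)^2/P_1\lesssim1/n$, and the chi-square divergence of the $n$-fold products is bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives $R(n,\tau)\gtrsim\delta$. □

*Proof of Lemma 4.2.* (i) The choice $g=\psi_j$, $\mu=v=0$ has cost $O(k^2)$. By (A1) and (A2),
$$\|\hat u_j\|_2\lesssim k^{1/2-\alpha},\qquad\|\hat u_j'\|_2\lesssim k^{\nu-1/2-\alpha}.$$
Hence $\|u_j\|_*\lesssim k^{1/2-\alpha}$ and, by (5.1), $\|u_j\|_1\lesssim k^{\nu/2-\alpha}$. The choices $v=u_j$ and $\mu=u_j$ give the other two bounds.

(ii) We may assume $\tau>0$. The transform $\hat f_\varepsilon$ is real, continuous and free of zeros, hence positive. Let $\tilde\psi_j=\psi_{j-1}+\psi_j+\psi_{j+1}$, with $\psi_{-1}=0$. Then $\tilde\psi_j*u_j=u_j$, and the spectrum of $\tilde\psi_j$ lies in a set $\{k_1\le|\omega|\le k_2\}$ on which $1+|\omega|\asymp k$.

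Let $M$ equal $\hat f_\varepsilon$ on this set, and extend it continuously by constants. Then
$$\inf M\gtrsim k^{-\alpha},\qquad\|M'\|_\infty\lesssim k^{-\alpha}.$$
Denote by $\mathcal M$ the Fourier multiplier with symbol $M$. For Schwartz functions $z$ we have $\mathcal M(xz)=x\mathcal Mz+\mathcal M'z$, where the operator $\mathcal M'$ has norm $\|M'\|_\infty$ on $L_2$.

Let $\varphi$ be any real Schwartz function. Put $\zeta=\tilde\psi_j*\varphi$ and $z=\zeta/(x+iL)$, with $L\ge1$. Since $f_\varepsilon*\zeta=\mathcal M\zeta$,
$$\int\frac{\zeta\,(f_\varepsilon*\zeta)}{x^2+L^2}\,dx
=\int\bar z\,\mathcal Mz\,dx+\int\frac{\bar z\,\mathcal M'z}{x+iL}\,dx
\ge\Big(\inf M-\frac{\|M'\|_\infty}L\Big)\|z\|_2^2 .$$
Fix $L$, independently of $j$, so large that the right side is at least $ck^{-\alpha}\|z\|_2^2$. Define $D\varphi=(f_\varepsilon*\tilde\psi_j*\varphi)/(1+x^2)$. As $\|\zeta\|_\infty\lesssim\|\varphi\|_\infty$, we obtain
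$$\|z\|_2^2\lesssim k^\alpha\|\varphi\|_\infty\|D\varphi\|_1 .$$
On the other hand,
$$\Big|\int u_j\varphi\Big|=\Big|\int u_j\zeta\Big|\lesssim\|u_j\|_*\|z\|_2\lesssim k^{1/2-\alpha}\|z\|_2 .$$
Combining these inequalities gives, for every $t>0$,
$$\Big|\int u_j\varphi\Big|\le t\|D\varphi\|_1+Ck^{1-\alpha}t^{-1}\|\varphi\|_\infty . \tag{5.5}$$

By the Hahn–Banach theorem, the functional $(D\varphi,\varphi)\mapsto\int u_j\varphi$ extends to $L_1\times C_0$ with the same bound. So there are a function $\rho$ with $\|\rho\|_\infty\le t$ and a signed measure $\mu$ of total variation at most $Ck^{1-\alpha}/t$ such that
$$\int u_j\varphi=\int\rho\,D\varphi+\int\varphi\,d\mu\qquad\text{for all }\varphi .$$
Since $f_\varepsilon$ and $\tilde\psi_j$ are even, this means
$$u_j=g*f_\varepsilon+\mu,\qquad g=\tilde\psi_j*\frac{\rho}{1+x^2}.$$
In particular $\mu$ is an integrable function. The inequality $1+x^2\le2(1+y^2)(1+(x-y)^2)$ shows that $\|g\|_\diamond\lesssim kt$. Thus $N(u_j)\lesssim kt+k^{1-\alpha}/(t\tau)$, and we choose $t=k^{-\alpha/2}\tau^{-1/2}$.

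(iii) For bounded $j$ the assertion follows from (i). Define $g_j$ by $\hat g_j=\hat\psi_j\cos S$. The identity $\hat e_2(1+\kappa\cos S)=(1+\kappa)\hat e_0$ gives
$$u_j=-\kappa\,g_j*e_2+(1+\kappa)\,\psi_j*e_0 .$$
By (5.1), $\|\psi_j*e_0\|_1\lesssim k^{-\alpha}$.

For $l\in\{0,2\}$ and $r\in\{0,1\}$, the transform of $x^lg_j^{(r)}$ is a constant multiple of $(\omega^r\hat\psi_j\cos S)^{(l)}$. This is a sum of terms $Ge^{\pm iS}$ with $\|G'\|_1\lesssim k$, because $S'$ and $S''$ are bounded and of bounded variation. Lemma 5.1, applied on each half-line, yields $\|g_j\|_\diamond\lesssim k^{2-\nu/2}$. □

*Proof of Theorems 4.1–4.3.* The upper bounds are those of Section 2. By Lemma 4.1 and (4.1), it remains to bound $\Sigma=\sum_jN(u_j)$.

In Lemma 4.2(i), pair the first bound with each of the other two and apply (5.2). This gives
$$\Sigma\lesssim\min\big(n^{2/(2\alpha+3)},\ \tau^{-4/(2\alpha+4-\nu)}\big),$$
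and Theorem 4.1 follows.

For symmetric errors we also use Lemma 4.2(ii):
$$\begin{aligned}
\alpha>2:&\quad\Sigma\lesssim\sum_j\min(k^2,\ \tau^{-1/2}k^{1-\alpha/2})\lesssim\tau^{-2/(\alpha+2)},\\
\alpha=2:&\quad\Sigma\lesssim\sum_j\min(\tau^{-1/2},\ \tau^{-1}k^{-3/2})\lesssim\tau^{-1/2}\log(1/\tau),\\
\alpha<2:&\quad\Sigma\lesssim\sum_j\min(\tau^{-1/2}k^{1-\alpha/2},\ \tau^{-1}k^{\nu/2-\alpha})\lesssim\tau^{-(4-\nu)/(2\alpha+4-2\nu)}.
\end{aligned}$$
This proves Theorem 4.2.

For $e_2$, parts (i) and (iii) of Lemma 4.2 give
$$N(u_j)\lesssim\min\{k^2,\ \sqrt n\,k^{1/2-\alpha},\ \tau^{-1}k^{-\alpha}\}
+\min\{k^{2-\nu/2},\ \sqrt n\,k^{1/2-\alpha},\ \tau^{-1}k^{\nu/2-\alpha}\}.$$
By (5.2), the two terms sum to $O(1/r_0)$ and $O(1/r_2)$, respectively. This proves Theorem 4.3. □

*Proof of Corollary 4.1.* We know that $R(n,0)\asymp n^{-2/(2\alpha+3)}$. Both "if" statements follow from (2.6), together with the monotonicity of $R$ in $n$ and $\tau$.

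(i) Write $\tau=A\tau_n$ and $x_j=2^jn^{-1/(2\alpha+3)}$. Lemma 4.2 gives
$$n^{-2/(2\alpha+3)}\,\Sigma\lesssim\sum_j\min\big(x_j^2,\ x_j^{1/2-\alpha},\ A^{-1/2}x_j^{1-\alpha/2}\big).$$
For $K>1$, the terms with $x_j\notin[1/K,K]$ contribute $O(K^{-1/2})$, and the others at most $C_KA^{-1/2}$. Hence $R(n,\tau)/R(n,0)\to\infty$ whenever $A\to\infty$.

(ii) Suppose that $R(\infty,\tau)=\eta\,\tau^{2/(\alpha+2)}$, with $\eta\to0$ along some sequence of levels $\tau>0$. Choose $n$ so that $A=\tau/\tau_n\asymp\eta^{-(\alpha+2)/2}$. Then $R(\infty,\tau)\asymp R(n,0)$, whereas $R(n,\tau)/R(n,0)\to\infty$ by the proof of (i). □

*Proof of Theorem 4.4.* It suffices to prove Lemma 4.1 for $R^{\rm reg}$. Let $f_X$ be the given Cauchy density, with centre $\vartheta_1$, and fix $H\in(C_2,C_1)$. Take $g,\mu,v,\delta$ and $I$ as in the proof of that lemma, now with $\Delta=Hf_X(\vartheta_1)$. Put
$$m_1=H\,1_{(\vartheta_1,\infty)},\qquad m_2=m_1+\frac{I*g-I}{f_X}.$$
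The function $m_2$ has its only jump at $\vartheta_1+\delta$, of height at least $H$. Since $f_X'(\vartheta_1)=0$ and $\|I*g\|_\diamond\lesssim c$, both $m_1$ and $m_2$ lie in $\mathcal F$ for small $c$.

Given $X=x$, let $Z=\pm C_4$ with probabilities $(1\pm m_i(x)/C_4)/2$. On the two lines $z=\pm C_4$, the clean observations have the densities
$$\tfrac12\big(f_X\pm m_if_X/C_4\big)*f_\varepsilon\gtrsim(1+y^2)^{-1}.$$
Their differences are $\pm(I*\mu+I*v)/(2C_4)$. By (5.4), the first part can be removed by contamination as before, and the second contributes $O(1/n)$ to the chi-square divergence. Hence $R^{\rm reg}(n,\tau)\gtrsim\delta$. □
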